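\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{A Short Convergence Proof for List-Decodable Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated learning system may have more malicious clients than honest ones. The LiD-FL algorithm of Liu et al.\ handles this situation by keeping a list of models and letting the clients vote one out in each round. We give a short proof of its convergence theorem for strongly convex and smooth losses. The proof decides before training which validation calls will be accurate. A pigeonhole argument then gives one inequality that covers every round, with no case analysis. The printed theorem has two slips in its constants, and we show by examples that it is false without correction. We prove the corrected theorem in full, with a faster rate and a smaller error term.
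\end{abstract}

\section{Introduction}

In federated learning, a server trains a model on data that remain with its clients \citep{mcmahan}. Some clients may be Byzantine, meaning that their messages are arbitrary, and the usual robust aggregation rules need these clients to be a minority. \citet{liu} removed this restriction with LiD-FL. Their server stores $q$ models, asks a random client to update a random one of them, and drops whichever of the $q+1$ resulting candidates gets the fewest votes. Their main theorem says that the best stored model converges linearly to a neighborhood of the optimum.

Their proof declares a vote to have failed if the best candidate is well separated from the others and is nevertheless dropped. It sorts rounds into good and bad, treats separated and unseparated candidates within each kind, and then estimates how conditioning on the absence of failure changes the chance of a good round. Failure so defined depends on the iterates. Conditioning on the success of later votes can therefore bias earlier rounds, a point that their proof leaves untreated.

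We condition instead on an event that is settled before training starts, and we follow an accurate voter instead of the best candidate. The separation condition, the cases and the conditional probability estimate all become unnecessary.

\paragraph{Main contributions.}
This note does two things.

1) We prove the convergence theorem from one pigeonhole lemma and the standard estimate for a gradient step. The proof removes a factor $1-\delta$ from the rate, where $\delta$ is the failure probability per round. It also removes a factor $q/\gamma$ from the gradient noise term, where $\gamma$ is the honest fraction.

2) We correct the printed statement. A square is missing from its lower bound on the number of clients, and its error term has $1-\delta$ in the numerator where its proof puts it in the denominator. We give a counterexample for each. Our theorem implies the statement with these two slips repaired.

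\paragraph{Related work.}
List-decodable learning goes back to \citet{balcan} and \citet{charikar}. Voting by clients on their own data was used by \citet{azulay} under an honest majority. The closest work is \citet{liu}, whose proof is the only earlier one we know for this theorem. From it we keep the best loss in the list as the measure of progress, the vote threshold $m/(q+1)$ for $m$ clients, the use of Hoeffding's inequality, and the probability $\gamma/q$ of a useful update.

The other tools are also classical. Realizing a lower bound on a conditional probability by an independent coin is the splitting technique of \citet{athreya} and \citet{nummelin}. Estimates that are accurate with a fixed probability given the past are common in stochastic optimization \citep{paquette}. The estimate for a gradient step is Lemma~2.1 of \citet{friedlander}, whose short proof we include.

\paragraph{Outline.}
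Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:anal} contains the theorem and its proof. Section~\ref{sec:comp}, which the proof does not use, compares the theorem with the printed one.

\section{Preliminaries}\label{sec:pre}

This section describes the learning problem and records two standard inequalities.

\subsection{Problem Setup}
There are $m$ clients, of which $k=\gamma m$ are honest. The others may send any messages, chosen with knowledge of all data and of the whole history of the run. The objective $f:\bbR^d\to\bbR$ is the average of the losses $f_i$ of the data points held by honest clients. Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth, so for all $x,y\in\bbR^d$,
\begin{equation}\label{eq:sc}
\frac{\alpha}{2}\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac{\beta}{2}\|y-x\|^2 .
\end{equation}
Let $w^*$ be the minimizer of $f$, and write $\Delta(w)=f(w)-f(w^*)$.

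The gradient noise has variance at most $\sigma^2$. That is, given the past and a model $w$, the stochastic gradient $g$ that a uniformly random honest client computes at $w$ satisfies
\begin{equation}\label{eq:noise}
\E\|g-\nabla f(w)\|^2\le\sigma^2 .
\end{equation}
This holds in particular if the same bound holds for each honest client. As in the proof of \citet{liu}, the noise is measured from the gradient of the global loss.

\subsection{Two Standard Inequalities}
For all $w,g\in\bbR^d$,
\begin{equation}\label{eq:step}
\Delta(w-g/\beta)
\le \Delta(w)-\frac{\|\nabla f(w)\|^2}{2\beta}+\frac{\|g-\nabla f(w)\|^2}{2\beta}
\le\Big(1-\frac{\alpha}{\beta}\Big)\Delta(w)+\frac{\|g-\nabla f(w)\|^2}{2\beta}.
\end{equation}
The first step is the upper bound in \eqref{eq:sc} with the square completed. The second uses $\|\nabla f(w)\|^2\ge2\alpha\Delta(w)$, which follows by minimizing over $y$ the lower bound that \eqref{eq:sc} gives for $f(y)$.

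We also use the inequality of \citet{hoeffding}: a binomial variable with $k$ trials and success probability $r$ satisfies $\Pr\{\Bin(k,r)\le kr-s\}\le e^{-2s^2/k}$ for all $s\ge0$.

\section{List-Decodable Federated Learning}\label{sec:alg}

We recall LiD-FL with the parameters for which \citet{liu} state their theorem: one local step, of size $1/\beta$. The server starts from a possibly random list $L_0$ of $q$ models. Equal models count as separate entries. Round $t=1,\dots,T$ has five steps.

\textbf{Step 1. Server Broadcast}: the server draws an entry $w$ of $L_{t-1}$ and a client, uniformly and independently, and passes $w$ to that client.

\textbf{Step 2. Local Training}: the client returns an update $-g_t/\beta$. For an honest client $g_t$ is a stochastic gradient at $w$, and for a Byzantine client it is any vector.

\textbf{Step 3. Global Update}: the entries of $L_{t-1}$ and the new model $w-g_t/\beta$ form the $q+1$ \emph{candidates} of round $t$.

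\textbf{Step 4. Local Voting}: each honest client calls a validation oracle once per candidate and votes for a candidate of least estimated loss. Each Byzantine client casts at most one vote, as it pleases.

\textbf{Step 5. List Update}: a candidate with the fewest votes is dropped, with ties broken arbitrarily. The other $q$ candidates form $L_t$.

\section{Analysis}\label{sec:anal}

This section shows that the best model in the list converges. We use the validation oracle of \citet{liu}, and regard the calls within a round as made in a fixed order.

\begin{definition}\label{def:oracle}
A validation oracle is $(\eta,p)$-accurate if, given everything that precedes a call at $w$, the answer $\hat f(w)$ satisfies $|\hat f(w)-f(w)|\le\eta$ with probability at least $p$.
\end{definition}

Independent calls, as in the original analysis, are a special case. Let $w_t$ be the entry of $L_t$ of least loss, taking the first one if there are several.

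\begin{theorem}\label{thm:main}
Assume \eqref{eq:sc} and \eqref{eq:noise}, and let the oracle be $(\eta,p)$-accurate. Let $0<\delta<1$, and suppose that
\[
\theta:=\gamma p^{q+1}-\frac1{q+1}>0
\qquad\text{and}\qquad
m\ge\frac{\gamma\ln(1/\delta)}{2\theta^2}.
\]
Then for every $T\ge1$ and every Byzantine strategy, there is an event $A$ of probability at least $(1-\delta)^T\ge1-\delta T$ such that
\[
\E[f(w_T)-f(w^*)\mid A]\le\Big(1-\frac{\alpha\gamma}{\beta q}\Big)^{T}\E[f(w_0)-f(w^*)]+\varepsilon_0,
\qquad
\varepsilon_0=\frac{2\eta\beta q}{\alpha\gamma}+\frac{\sigma^2}{2\alpha}.
\]
\end{theorem}

The event $A$ is defined by auxiliary coins, which serve only the analysis. Given the past, the law $\mu$ of an oracle answer at $w$ puts mass at least $p$ on $J=[f(w)-\eta,f(w)+\eta]$. Hence $\mu=p\,\mu(\,\cdot\mid J)+(1-p)\nu$ for some probability law $\nu$. Without changing the law of the run, we may therefore produce each answer from its own independent coin of bias $p$, drawing from $\mu(\,\cdot\mid J)$ on heads and from $\nu$ on tails.

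Toss all these coins before the run. Call an honest client \emph{lucky} in round $t$ if its $q+1$ coins for that round are all heads. Let $A$ be the event that each of the $T$ rounds has more than $m/(q+1)$ lucky clients.

\begin{lemma}\label{lem:vote}
On $A$, every candidate $v$ of round $t$ satisfies $f(w_t)\le f(v)+2\eta$.
\end{lemma}

\begin{proof}
The dropped candidate has at most $m/(q+1)$ votes, so some lucky client voted for a candidate $u$ that survives. In terms of that client's estimates,
\[
f(w_t)\le f(u)\le\hat f(u)+\eta\le\hat f(v)+\eta\le f(v)+2\eta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The numbers of lucky clients in the $T$ rounds are independent $\Bin(k,p^{q+1})$ variables, with mean $m/(q+1)+\theta m$. By Hoeffding's inequality,
\begin{equation}\label{eq:tail}
\Pr\Big\{\Bin(k,p^{q+1})\le\frac{m}{q+1}\Big\}\le e^{-2\theta^2m/\gamma}\le\delta,
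\end{equation}
so $\Pr\{A\}\ge(1-\delta)^T$.

Let $I_t$ be the indicator that in round $t$ the server draws the entry $w_{t-1}$ and an honest client. The point $v=w_{t-1}-I_tg_t/\beta$ is always a candidate. So on $A$, Lemma~\ref{lem:vote} and \eqref{eq:step} give
\[
\Delta(w_t)\le\Big(1-\frac{\alpha}{\beta}I_t\Big)\Delta(w_{t-1})+I_t\,\frac{\|g_t-\nabla f(w_{t-1})\|^2}{2\beta}+2\eta .
\]
The server's draws and the honest gradients do not use the coins. Thus, given all the coins and the first $t-1$ rounds, $I_t$ still has mean $\gamma/q$ and \eqref{eq:noise} still holds. As $A$ depends only on the coins, we get, with $\rho=\alpha\gamma/(\beta q)\le1$,
\[
\E[\Delta(w_t)\mid A]\le(1-\rho)\E[\Delta(w_{t-1})\mid A]+\frac{\gamma\sigma^2}{2\beta q}+2\eta
=(1-\rho)\E[\Delta(w_{t-1})\mid A]+\rho\,\varepsilon_0 .
\]
Iterating proves the theorem, since $\rho\sum_{j<T}(1-\rho)^j\le1$ and $L_0$ is independent of $A$.
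\end{proof}

\section{Comparison with the Printed Theorem}\label{sec:comp}

In this section we check that nothing is lost against the original result beyond two corrections, and that both are needed. Numbering refers to the arXiv version of \citet{liu}.

\subsection{The Two Corrections}
Their Theorem~4.2 assumes $q\ge\lfloor1/\gamma\rfloor$ and $m\ge\ln(1/\delta)/(2\theta)$. Its proof also uses $\theta>0$, which implies the condition on $q$. The theorem asserts that, with probability at least $1-\delta T$, the expectation of $\Delta(w_T)$ is at most
\begin{equation}\label{eq:printed}
e^{-\rho(1-\delta)T}\E[\Delta(w_0)]+(1-\delta)\,\varepsilon_1,
\qquad
\varepsilon_1=\frac{q(4\eta\beta+\sigma^2)}{2\alpha\gamma}.
\end{equation}
As their proof makes explicit, this means an expectation conditioned on an event of that probability.

\paragraph{The number of clients.}
The proof of their Lemma~4.3 reaches the bound $e^{-2(\theta/\gamma)^2k}$ of \eqref{eq:tail} and then replaces $(\theta/\gamma)^2$ by $\theta/\gamma$. This is invalid because $\theta<\gamma$. Keeping the square gives exactly our condition on $m$. Both proofs use that condition only to make the binomial tail in \eqref{eq:tail} at most $\delta$, so Theorem~\ref{thm:main} holds for every $m$ for which this tail bound is true.

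\paragraph{The error term.}
The recursion in their Lemma~4.4 has contraction factor $1-\rho(1-\delta)$ and additive term $\rho\varepsilon_1$. Its geometric series sums to $\varepsilon_1/(1-\delta)$ rather than $(1-\delta)\varepsilon_1$. Theorem~\ref{thm:main} implies the corrected bound, because
\[
(1-\rho)^T\le e^{-\rho(1-\delta)T}
\qquad\text{and}\qquad
\varepsilon_0\le\varepsilon_1\le\frac{\varepsilon_1}{1-\delta}.
\]
If the expectation is instead read as restricted to the success event, we obtain \eqref{eq:printed} exactly as printed.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, there is an event $A'$ of probability at least $1-\delta T$ such that $\E[\Delta(w_T)\mathbf 1_{A'}]$ is at most \eqref{eq:printed}.
\end{corollary}

\begin{proof}
Use one more independent coin to shrink $A$ to an event $A'$ of probability exactly $(1-\delta)^T$. Then $\E[\Delta(w_T)\mathbf 1_{A'}]=(1-\delta)^T\E[\Delta(w_T)\mid A]\le(1-\rho)^T\E[\Delta(w_0)]+(1-\delta)\varepsilon_0$.
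\end{proof}

\subsection{Counterexamples}
Both examples have $d=q=\gamma=1$, $w_0=1$ and $\delta=0.01$.

\paragraph{The printed number of clients is too small.}
Let every loss be $w^2$, so that $\alpha=\beta=2$ and $\sigma=0$. Take $T=1$; the candidates are $1$ and $0$. Let each oracle call independently return $w^2$ with probability $p$ and $2-3w$ otherwise, so that $\eta=0$. A client votes for $0$ exactly when both of its answers are correct.

For large odd $m$, choose $p^2=\frac12+\frac{\ln100}{2m}$. Then $\theta>0$ and $m=\ln(1/\delta)/(2\theta)$. The number of votes for $0$ is binomial, with mean $m/2+O(1)$ and standard deviation of order $\sqrt m$. By the central limit theorem, $\Pr\{\Delta(w_1)=1\}\to1/2$ as $m\to\infty$. Hence every event $B$ of probability at least $0.99$ satisfies
\[
\E[\Delta(w_1)\mid B]\ge\E[\Delta(w_1)\mathbf 1_B]\ge0.49-o(1),
\]
whereas \eqref{eq:printed} equals $e^{-0.99}<0.38$. Here $\varepsilon_1=0$, so correcting the error term alone does not help.

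\paragraph{The printed error term is too small.}
Let the oracle be exact. Give each client the two losses $(w-1)^2/2$ and $(w+1)^2/2$, and let it take the gradient of one of them chosen uniformly. Then $\alpha=\beta=\sigma=1$ and $\Delta(w)=w^2/2$. Every step lands on $1$ or $-1$, so $\Delta(w_T)=1/2$ surely, for every $m$, and no conditioning can change its mean. For $T=10$, however, \eqref{eq:printed} equals $(e^{-9.9}+0.99)/2<1/2$. Our error term $\varepsilon_0=1/2$ is attained in this example.

\section{Conclusion}
Once the accurate validation calls are fixed in advance, the best loss in the LiD-FL list obeys the recursion of a stochastic gradient method that moves with probability $\gamma/q$ and loses at most $2\eta$ per round. This gives the convergence theorem directly. The proof does not need unbiased gradients, and it uses strong convexity only through $\|\nabla f\|^2\ge2\alpha\Delta$. It therefore also covers smooth non-convex losses that satisfy this Polyak--\L{}ojasiewicz inequality \citep{karimi}.

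\end{document}
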